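# Estimating the learnability of boosted trees takes exponentially many labels in the number of rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanc, Gupta, Lange, and Tan showed that the error of a size-$t$ decision tree grown greedily from minibatches can be estimated with $\mathrm{polylog}(t)$ labels, and asked about gradient boosted trees. We show that their result extends to constantly many rounds of boosting and no further. For $K$ rounds with minibatches of size $b$, the number of labels needed is $b^K$, up to a factor of $\mathrm{polylog}(t)$ per round. This holds for all sufficiently large polylogarithmic $b$ and up to $K=\Theta(\log t/\log\log t)$ rounds, at which point $t^{\Omega(1)}$ labels are necessary.

The lower bound holds for *monotone* targets under the uniform distribution, for every constant learning rate, and against estimators with membership queries. It applies even to distinguishing error $\varepsilon$ from error $\frac12-\varepsilon$. The proof constructs targets on which each round of boosting evaluates one level of a recursive majority formula.

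## 1 Introduction

We consider *learnability estimation*, a problem due to Kong and Valiant [KV18] and Blum and Hu [BH18]. A learning algorithm is fixed and unlabeled data is plentiful. The goal is to predict the error that the algorithm would achieve while paying for far fewer labels than it would use. For which algorithms is this impossible?

**Motivation.** Blanc, Gupta, Lange, and Tan [BGLT20] showed that minibatch versions of ID3, C4.5, and CART admit exponential savings. Both the error of the size-$t$ tree and its prediction at a given point can be obtained from $\mathrm{polylog}(t)$ labels. Trees are usually deployed in ensembles, and [BGLT20] close by asking for similar procedures for random forests and gradient boosted trees.

For an average of $K$ independently grown trees, one can run their procedure $K$ times. Boosting is different, since the training labels of each tree depend on the predictions of all earlier trees. Computing those predictions recursively has cost exponential in $K$. We show that this cost cannot be avoided.

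**Prior works.** Learnability estimators are known for linear models [KV18], unions of intervals and nearest neighbors [BH18], and Lipschitz functions [BBG20]. The last of these works also introduced *active local learning*, the task of computing one prediction from few labels. Lower bounds for parallel boosting [KL24, LWY24] count calls to a weak learner made by an algorithm that already has all the labels. We know of no earlier lower bound on the number of labels needed to estimate the error of a boosted ensemble, or to compute one of its predictions.

We borrow three ideas.

- Our upper bound combines the single-path simulation of [BGLT20] with round-by-round recursion in the style of Parnas and Ron [PR07].
- Distracting a greedy tree from the Tribes function with more influential variables is a device from lower bounds for single trees [BLT20, BLP+23].
- Our hard inputs come from the broadcast process on trees [EKPS00]. We bound its query complexity by tracking Hellinger distance per query, following Ben-David and Blais [BB20].

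The new ingredient is a monotone target that makes boosting amplify a hidden signal in every round.

### 1.1 Gradient boosted trees

We study least-squares gradient boosting [Fri01], with splits and leaf values computed from minibatches as in [BGLT20]. The splitting rule is variance reduction, which on Boolean labels is the Gini criterion. As is common in boosting, each tree is grown to a fixed depth $D$, so it has $t=2^D$ leaves.

> **MiniBatchBoost**$(K,D,b,\nu)$ on target $f$:
>
> Set $H_0\equiv\frac12$. For $j=1,\dots,K$, let $r=f-H_{j-1}$ and grow a complete depth-$D$ tree $T_j$. Each node $\ell$, viewed as a subcube, has its own minibatch $B_{j,\ell}$ of $b$ independent uniform points of $\ell$.
>
> 1. *Score:* At an internal node, for each free variable $x_i$, let $\mu_{i,\pm}$ be the mean of $r$ over the points of $B_{j,\ell}$ with $x_i=\pm1$. Set $\hat c(x_i)=\frac12(\mu_{i,+}-\mu_{i,-})$.
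> 2. *Split:* Query the variable that maximizes $\hat c(x_i)^2$.
> 3. *Label:* At a leaf, output the mean of $r$ over $B_{j,\ell}$.
>
> Set $H_j=H_{j-1}+\nu T_j$.

Empty means are $0$, and ties are broken by index. The parameter $\nu\in(0,1]$ is the learning rate. Training uses fewer than $2Ktb$ labels.

**Our contributions.**

1. *The cost of each round.* Every round multiplies the label complexity of learnability estimation by $b$, up to polylogarithmic factors. This separates boosting exponentially from forests.
2. *No coarse estimates.* The lower bound applies to telling an almost perfect classifier from an almost useless one, for monotone targets.
3. *Predicting can cost almost as much as training.* After $O(\log t/\log\log t)$ rounds, one prediction can require $t^{0.99}$ labels.

### 1.2 Formal statements of our results

**Feature space and access to labels.** Targets are functions $f:\{\pm1\}^d\to\{0,1\}$, and inputs are uniform. A function is *monotone* if it is non-decreasing in every coordinate. An estimator sees the unlabeled minibatches $B_{j,\ell}$ for all rounds $j$ and subcubes $\ell$. In our lower bounds it may adaptively query $f$ at any points it likes. Finite unlabeled datasets are treated in Remark 1.

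**Notation and terminology.** Logarithms are base 2. We write $\mathrm{round}(h)=\mathbb 1[h\ge\frac12]$ and $\mathrm{error}_f(H)=\Pr_x[\mathrm{round}(H(x))\ne f(x)]$. Throughout,
$$M=D/\nu\qquad\text{and}\qquad Q=\big(b/M^{27}\big)^K .$$
For a constant learning rate, $M=O(\log t)$. We have not optimized the exponent 27.

**Theorem 1 (Upper bound).** *For every $f$ and $x^\star$, the value $H_K(x^\star)$ can be computed with fewer than $(1+b(D+1))^K$ labels. Hence $\mathrm{error}_f(H_K)$ can be estimated to within $\pm\varepsilon$, with probability $0.99$, using $O(\varepsilon^{-2})\cdot(1+b(D+1))^K$ labels.*

Our main result is a matching lower bound.

**Theorem 2 (Estimating learnability; informal version).** *Let $b\ge M^{27}$ and $2\le K\le c\,\varepsilon^2\log t/\log b$, where $c>0$ is an absolute constant. Distinguishing $\mathrm{error}_f(H_K)\le\varepsilon$ from $\mathrm{error}_f(H_K)\ge\frac12-\varepsilon$ requires $Q$ labels, even for monotone $f$ on $\mathrm{polylog}(t)$ variables.*

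Fix $\varepsilon$, $\nu$, and $\eta\in(0,1)$, and let $b\ge M^{27/\eta}$. In the range of Theorem 2, the label complexity lies between
$$b^{(1-\eta)K}\qquad\text{and}\qquad O\big(b^{(1+\eta)K}\big).$$
For polylogarithmic $b$, it is therefore polylogarithmic exactly when $K=O(1)$. At the top of the range it is $t^{\Omega(1)}$.

For predictions, and for finer error estimates, the growth continues almost up to the cost of training.

**Theorem 3 (Active local learning; informal version).** *Let $b\ge M^{27}$ and $2\le K\le \log t/\lceil\log b\rceil-1$. For monotone $f$, computing $\mathrm{round}(H_K(x^\star))$ at a random point $x^\star$ requires $Q$ labels. So does estimating $\mathrm{error}_f(H_K)$ to within $\pm 1/(6\log t)$.*

If $b\ge M^{28/\eta}$, the largest allowed $K$ gives $Q\ge(t/4b^2)^{1-\eta}$.

## 2 Proof overview of Theorems 2 and 3

Inside one tree, information flows only downward. A split is unaffected by the splits below it, which is why [BGLT20] can simulate a single path. Boosting lets information flow upward too. Splits made in small subcubes change the residual, and the next tree measures their average effect on a larger subcube.

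We hide a bit $\sigma_a$ at each *address* $a\in\{\pm1\}^{Kw}$, where $2^w\approx b$. Round $j$ will compute the majorities at height $j$ of the $2^w$-ary tree over these bits. The target has three main parts.

- **Clocks.** Round $j$ has a private block $y_j$ of $D$ variables. The target is slightly more correlated with earlier blocks, so boosting works through them in order. A rare event $G_j$, the *gate* of block $j$, makes a prefix of the address attractive as well.
- **Messages.** Behind the gate, at the address prefix $\rho$, the tree chooses between two almost tied variables $u_j$ and $v_j$. Only if it chooses $u_j$ does it go on to query $v_{j+1}$. This lowers the residual correlation of $v_{j+1}$, and so casts a vote in the next round's comparison at the parent of $\rho$.
- **Payload.** Most of the variance of the target comes from a Tribes function. The last message variable $v_K$ is one of its inputs. If $v_K$ wins at the root of tree $K$, that tree goes on to learn Tribes. Otherwise boosting spends its remaining rounds on decoy blocks.

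Two difficulties remain. First, sampling errors could double in each round, which polylogarithmic minibatches cannot afford. We show that they do not, because different trees share variables only behind their gates (Lemma 7).

Second, the clocks must outbid Tribes for $D$ consecutive splits. This pushes our real-valued target outside $[0,1]$ on rare inputs. We analyze the real-valued target first. We then use the locality behind Theorem 1 to show that repairing the rare inputs changes few predictions (Lemma 8).

## 3 Boosting computes recursive majority

Fix $\varepsilon\in(0,\frac14]$. In this section we assume
$$b\ge M^{27},\qquad w=\lceil\log b\rceil,\qquad 2\le K\le N\le D/w-1. \tag{1}$$
Here $N$ is the total number of blocks, and (1) implies $N=o(D)$. Asymptotics are as $D\to\infty$, uniformly in $\nu,b,K,N$. We use the following scales:
$$\gamma=M^{-3},\qquad p=2^{-\lceil5\log M\rceil},\qquad \delta=\frac{M^{13}}{\sqrt b},\qquad \zeta=\delta M^{-9},\qquad \xi=\frac{D^2}{\sqrt b}.$$

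### 3.1 Properties of the broadcast process

Let $m_j=(K-j)w$. Consider the tree whose nodes of height $j$ are the strings $\rho\in\{\pm1\}^{m_j}$. The children of $\rho$ are its $2^w$ extensions by $w$ bits.

Give the root a uniform label $\sigma_\emptyset\in\{\pm1\}$. Each child independently receives its parent's label with probability $\frac{1+\delta}2$, and the opposite label otherwise. Let $\bar\sigma_\rho$ be the average label of the children of $\rho$.

Call $\sigma$ *clean* if $\sigma_\rho\bar\sigma_\rho\ge\delta/2$ at every internal node. By Hoeffding's inequality and a union bound, $\sigma$ is clean except with probability $2^De^{-2^w\delta^2/8}=o(1)$.

**Lemma 1 (The root is hard to guess).** *Any algorithm that adaptively queries leaf labels and outputs $\sigma_\emptyset$ with probability at least $0.6$ makes at least $Q$ queries.*

*Proof.* Let $q$ be the number of queries, and let $\psi$ be the conditional mean of the root label given the algorithm's view. We show by induction on the height $h$ of the tree that
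$$\mathbb E[\psi^2]\le(16\delta^2)^h\,\mathbb E[q]. \tag{2}$$
By averaging, it suffices to treat deterministic algorithms. The case $h=0$ is immediate.

Let $P_\pm$ be the law of the view given root label $\pm1$, with expectation $\mathbb E_\pm$. A view reveals $q_i$ leaves below the $i$-th child of the root. In the height-$(h-1)$ process, let $\mu_i$ be the probability of these leaf values and $\psi_i$ the conditional mean of its root given them. Then $P_\pm(\text{view})=\prod_i\mu_i(1\pm\delta\psi_i)$, so
$$\mathrm{KL}(P_+\|P_-)=\sum_i\mathbb E_+\Big[\ln\frac{1+\delta\psi_i}{1-\delta\psi_i}\Big].$$

Let $\mathbb E_i$ refer to the experiment in which child $i$ has a uniform label and the other subtrees are drawn as under root label $+1$. For any function $X$ of the view, $\mathbb E_+[X]=\mathbb E_i[(1+\delta\psi_i)X]$. Treating the other subtrees as internal randomness gives an algorithm for height $h-1$ whose posterior mean is $\psi_i$. Hence $\mathbb E_i[\psi_i]=0$ and, since $\delta\le\frac12$,
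$$\mathbb E_i[\psi_i^2]\le(16\delta^2)^{h-1}\mathbb E_i[q_i]\le2(16\delta^2)^{h-1}\mathbb E_+[q_i].$$
For $|\alpha|\le\frac12$ we have $(1+\alpha)\ln\frac{1+\alpha}{1-\alpha}\le\frac{2\alpha(1+\alpha)}{1-\alpha}\le2\alpha+8\alpha^2$. Taking $\alpha=\delta\psi_i$ and summing over $i$ gives $\mathrm{KL}(P_+\|P_-)\le(16\delta^2)^h\mathbb E_+[q]$. The same holds with the signs exchanged. Finally,
$$\mathbb E[\psi^2]=\sum_{\text{views}}\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum_{\text{views}}\big(\sqrt{P_+}-\sqrt{P_-}\big)^2,$$
and the last sum is at most each of the two KL divergences. Averaging the two bounds proves (2).

The success probability is at most $\frac12+\frac12\mathbb E|\psi|$. Success probability $0.6$ therefore forces $\mathbb E[q]\ge0.04\,(b/16M^{26})^K\ge Q$. ∎

### 3.2 The construction

**Payload.** Choose $k$ with $2^k\in(D/8,D/4]$. Set $s=\lfloor2^k\ln2\rfloor$ and $\beta=1-2^{-k}$. Let $\mathrm{Tr}$ be the OR of $s$ disjoint ANDs, called tribes, of $k$ variables each. Then $\mathbb E[\mathrm{Tr}]=1-\beta^s=\frac12+o(1)$. One of the tribe variables is named $v_K$. Put
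$$A=1-\varepsilon,\qquad\tau=A2^{-k}\beta^{s-1},\qquad\lambda=\tau(1+2^{-k-1}).$$
Thus $\tau=\mathbb E[A\,\mathrm{Tr}\cdot x_i]$ for each tribe variable $x_i$. The definitions give
$$\tfrac1D\le\tau<\lambda\le\tfrac5D,\qquad \min(\lambda-\tau,\ \tau/\beta-\lambda)\ge\tfrac2{D^2}\ge\gamma, \tag{3}$$
$$D\gamma=o(\nu\lambda),\qquad Dp=o(\gamma),\qquad D\zeta=o(\delta\nu\lambda p),\qquad D^2\xi\le\zeta. \tag{4}$$

**Clocks and decoys.** There are $N$ blocks $y_1,\dots,y_N$ of $D$ variables each. Block $j$ carries a linear form $Y_j$.

- For $j<K$, let $\lambda_j=\lambda+3(K-j)\gamma$. The first $D-2-m_j$ variables of $y_j$ are *high* and have coefficient $\lambda_j+2\gamma$. The rest are *low* and have coefficient $\lambda_j$. The gate $G_j$ is the indicator that the first $\log(1/p)$ variables of $y_j$ all equal $1$. By (1), these variables are high.
- For $j\ge K$, all coefficients equal $\lambda_j=\lambda-(j-K)\zeta$, and $G_j\equiv0$.

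Every coefficient lies in $[0.9\lambda,\,6/D]$.

**Messages.** Add address variables $a=(a_1,\dots,a_{Kw})$, and variables $u_j,v_j$ for $1\le j<K$. Set $\kappa_j=\lambda_j$ for $j<K-1$, and $\kappa_{K-1}=3\gamma$. With an empty maximum equal to $0$, define
$$\begin{aligned}W={}&2\lambda\sum_{i=1}^{Kw}(1+a_i)\max\{G_j:1\le j<K,\ i\le m_j\}\\&+\sum_{j<K}G_j\Big[(\lambda_j+\gamma)(1+v_j)+(\lambda_j+\gamma-\kappa_j)(1+u_j)+\kappa_j(1+u_j)(1+v_{j+1})\Big].\end{aligned}$$

**Calibration.** Set $\omega_1=p$. For $2\le j\le K$ set $\omega_j=\nu pC_j/4$, where
$$C_j=2\kappa_{j-1}+p(\lambda_j+\gamma)\quad(j<K),\qquad C_K=\frac{\lambda+6\gamma-3p\gamma}{1-\nu p/4}.$$
For $2\le j<K$, let $\theta_j=p\kappa_{j-1}-\omega_j\in[0,p]$. Let $\theta_K=C_K-\tau-6\gamma$, which equals $\lambda-\tau+O(p)$ and is positive. These choices ensure that
$$\tau+\theta_K+3p\gamma=\lambda+\omega_K,\qquad\text{and}\qquad\omega_j\delta/2\ge D\zeta\ \text{ for all }j. \tag{5}$$
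The inequality follows from $C_j\ge\lambda$ and (4). Define
$$V=p\Big(\sum_ia_i+u_1+(1-\sigma_a)v_1\Big)+\sum_{j=2}^{K-1}\theta_ju_j+\theta_Kv_K.$$

Our real-valued target is
$$F=\tfrac12+A(\mathrm{Tr}-\mathbb E[\mathrm{Tr}])+\sum_{j\le N}Y_j+(W-\mathbb E[W])+V.$$
We also add $D^5$ variables $z$, on which $F$ does not depend. They will be used to make the target Boolean. In total, $d=O(D^5)$.

**Fact 2.** *$F$ is monotone, and its value at any point depends on $\sigma$ only through the single leaf label $\sigma_a$. Moreover, $0\le W\le O(Kw/D)$, $|V|=o(1)$, $|F-\frac12|\le D/2$, and*
$$\mathbb E\big|F-\tfrac12-A(\mathrm{Tr}-\tfrac12)\big|=o(1). \tag{6}$$

*Proof.* $W$ is a nonnegative combination of products of nonnegative monotone functions. In $V$, raising $a_i$ gains $2p$ from the linear term and loses at most $2p$ through $\sigma_a$. The other coefficients of $V$ are nonnegative. So $F$ is monotone.

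The pointwise bounds follow from (1), (3), (4), and $|Y_j|\le6$. For (6), note that $\sum_jY_j$ has variance at most $36N/D=o(1)$. Also, $W$ vanishes unless some gate is on, which has probability at most $Kp$. ∎

### 3.3 Properties of the ideal run

Fix a clean $\sigma$. We first specify the partition $\Pi_j$ into subcubes that tree $j$ is meant to produce.

- Where $G_j=0$, a cell fixes the $D$ variables of $y_j$.
- Where $G_j=1$, a cell fixes the high variables of $y_j$, the prefix $\rho=(a_1,\dots,a_{m_j})$, the variable $u_j$, and one more variable. This last variable is $v_{j+1}$ if $\sigma_\rho=u_j=1$, and $v_j$ otherwise.

Define the ideal residuals and trees by
$$R_0=F-\tfrac12,\qquad I_j=\mathbb E[R_{j-1}\mid\Pi_j],\qquad R_j=R_{j-1}-\nu I_j.$$
All of these have mean zero.

**Lemma 3 (Each tree fits its own block).** *We have $I_j=Y_j+e_j+G_j\varphi_j$, where $\|\varphi_j\|_\infty=O(1)$ and $e_j=O(p)$ is a constant. For $j\ge K$, $I_j=Y_j$.*

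*Proof.* The function $Z=R_{j-1}-Y_j$ depends on $y_j$ only through $G_j$. So it has the same mean $e_j$ on all cells with $G_j=0$, which gives the stated form. Since $\mathbb E[I_j]=0$, we have $|e_j|\le p\|\varphi_j\|_\infty$, and $e_j=0$ for $j\ge K$.

Let $C$ be an absolute constant bounding $|F-\frac12-\sum_iY_i|$. Suppose that $\|\varphi_i\|_\infty\le2C+2$ for all $i<j$. On a cell of $\Pi_j$, each $Y_i$ with $i\ne j$ has mean zero, and each $G_i$ with $i\neq j$ has mean at most $p$. So the mean of $Z$ on any cell has absolute value at most $C+2Kp(2C+2)\le C+1$. Hence $\|\varphi_j\|_\infty\le2C+2$. ∎

In round $j$, the *score* of a free variable $x_i$ at a subcube $\ell$ is $c(x_i)=\mathbb E[R_{j-1}x_i\mid\ell]$. Most scores will be needed only approximately. The next lemma computes the ones that we need exactly.

**Lemma 4 (Scores count votes).**

1. *Let $j<K$. Suppose $\ell$ fixes exactly the high variables of $y_j$, with $G_j=1$, and a prefix $\rho\in\{\pm1\}^{m_j}$. Then in round $j$, $\ c(u_j)-c(v_j)=\omega_j\bar\sigma_\rho$.*
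2. *Let $j\ge K$. Suppose $\ell$ fixes only variables of $y_j$. Then in round $j$, $\ c(v_K)=\lambda-\omega_K\bar\sigma_\emptyset$.*

*Proof.* In round 1, $c(u_1)=\lambda_1+\gamma+p$ and $c(v_1)=\lambda_1+\gamma+p(1-\bar\sigma_\rho)$, as required.

Let $2\le j\le K$. None of $I_1,\dots,I_{j-1}$ depends on $u_j$, and only $I_{j-1}$ depends on $v_j$. The partition $\Pi_{j-1}$ fixes $v_j$ exactly on the event
$$E=\{G_{j-1}=1,\ u_{j-1}=1,\ \sigma_{(a_1,\dots,a_{m_{j-1}})}=1\}.$$
Take a cell in $E$ and free the variable $v_j$. On the resulting subcube, the mean of $R_{j-2}v_j$ equals the mean of $Fv_j$. This is $2\kappa_{j-1}+p(\lambda_j+\gamma)$ if $j<K$, and $\tau+\theta_K+6\gamma$ if $j=K$. In both cases it equals $C_j$. Therefore
$$I_{j-1}=C_j\mathbb 1_Ev_j+(\text{a function not depending on }v_j).$$

At the subcubes in the statement, $\Pr[E\mid\ell]=p\cdot\frac12\cdot\frac{1+\bar\sigma_\rho}2$, with $\rho=\emptyset$ in part 2. So subtracting $\nu I_{j-1}$ lowers the score of $v_j$ by exactly $\omega_j(1+\bar\sigma_\rho)$. For $j<K$ we get
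$$c(u_j)=\lambda_j+\gamma+\theta_j,\qquad c(v_j)=\lambda_j+\gamma+p\kappa_{j-1}-\omega_j(1+\bar\sigma_\rho),$$
which proves part 1.

In round $K$ we get $c(v_K)=\tau+\theta_K+3p\gamma-\omega_K(1+\bar\sigma_\emptyset)$, and part 2 follows from (5). The trees $I_K,I_{K+1},\dots$ do not depend on $v_K$, so the value is the same in later rounds. ∎

Call a split *admissible* if the absolute score of its variable is less than $\zeta$ away from the largest absolute score at that node. An *admissible path* is a sequence of $D$ admissible splits from the root, with arbitrary answers.

**Lemma 5 (The first $K-1$ rounds).** *For $j<K$, every admissible path in round $j$ ends in a cell of $\Pi_j$. Every variable it queries has score at least $0.9\lambda$.*

*Proof.* Suppose $\ell$ fixes only variables among $y_j$, $a_1,\dots,a_{m_j}$, $u_j$, and $v_j$. Let $\pi=\Pr[G_j=1\mid\ell]$.

Every other gate is on with conditional probability at most $p$. By Lemma 3, setting those gates to zero in $R_{j-1}$ changes each score by $O(Dp)$. Replacing $V$ by $(\lambda-\tau)v_K$ changes each score by $O(p)$. So, up to an additive $o(\gamma)$, the scores of the free variables are as follows.

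| Variable | Score |
|---|---|
| high variable of $y_j$ | at least $\lambda_j+2\gamma$ |
| low variable of $y_j$ | $\lambda_j$ |
| $a_i$ with $i\le m_j$ | $2\lambda\pi$ |
| $u_j$ or $v_j$ | $(\lambda_j+\gamma)\pi$ |
| $v_{j+1}$ | $\lambda_j-\kappa_j+\kappa_j\pi(1+\mathbb E_\ell[u_j])$ |
| any other | between $0$ and $\lambda_j-\gamma$ |

Here $\mathbb E_\ell$ is the mean over $\ell$. For the row of $v_{j+1}$, note that $\lambda_j-\kappa_j$ is $\lambda$ when $j+1=K$ and $0$ otherwise. For the last row, later blocks and tribe variables have score at most $\lambda_j-\gamma$. Earlier blocks have score at most $(1-\nu)(\lambda+3K\gamma)\le\lambda-\gamma$, by (4).

Since $\zeta=o(\gamma)$, an admissible split respects every gap of $\gamma$ in the table.

While $\pi<1$, we have $\pi\le\frac12$. The path then queries a high variable if one is free, and a low variable otherwise. If $\pi$ never reaches $1$, the path queries exactly $y_j$.

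If $\pi$ reaches $1$, only high variables have been queried so far. The remaining high variables and $a_1,\dots,a_{m_j}$ now outscore all others. They are exhausted at depth exactly $D-2$, and the next split is on $u_j$ or $v_j$. By Lemma 4, cleanness, and (5), it is on $u_j$ if $\sigma_\rho=1$ and on $v_j$ if $\sigma_\rho=-1$.

If the path has just found $u_j=1$, the table gives $v_{j+1}$ the score $\lambda_j+\kappa_j\ge\lambda_j+3\gamma$, so it is queried last. In all other cases the table gives $v_{j+1}$ at most $\lambda_j$, and the remaining one of $u_j,v_j$ is queried last. ∎

**Lemma 6 (The root label decides the later rounds).**

1. *If $\sigma_\emptyset=1$, then for $K\le j\le N$, every admissible path in round $j$ queries exactly $y_j$.*
2. *If $\sigma_\emptyset=-1$, every admissible path in round $K$ queries only tribe variables and variables of $y_K$. It determines $\mathrm{Tr}$ unless fewer than $s$ of its $D$ answers are $-1$.*

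*In both cases every queried variable has score at least $0.9\lambda$.*

*Proof.* Consider a node in round $j\ge K$ that fixes only tribe variables and variables of $y_j$. Free variables of $y_i$ with $i\ge j$ have score exactly $\lambda_i$. A free tribe variable $x_i\neq v_K$ has score exactly $A\,\mathbb E[\mathrm{Tr}\cdot x_i\mid\ell]$. Setting all gates to zero as in Lemma 5 shows that every remaining variable, apart from $v_K$, has absolute score at most
$$(1-\nu)(\lambda+3K\gamma)+o(\gamma)\le\lambda-\gamma.$$

Suppose $\sigma_\emptyset=1$ and no tribe variable is fixed. By Lemma 4 and (5), $0<c(v_K)\le\lambda-D\zeta$. The other tribe variables have score $\tau\le\lambda-\gamma$. So the free variables of $y_j$ lead by at least $\zeta$, which proves part 1.

Suppose $\sigma_\emptyset=-1$. At the root, $c(v_K)\ge\lambda+D\zeta$, so $v_K$ is queried first. Call a tribe *dead* if one of its variables is fixed to $-1$. Call it *open* if it is partly fixed and not dead. We claim that, while $\mathrm{Tr}$ is undetermined, at most one tribe is open and the next query is to a tribe that is not dead. Let $n\le s-1$ be the number of untouched tribes.

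- Suppose one tribe is open, and let $\alpha\ge2^{1-k}$ be its conditional probability of being satisfied. Its free variables have score $A\alpha\beta^n\ge2\tau$. Variables of untouched tribes have score $A2^{-k}(1-\alpha)\beta^{n-1}$, which is at most half as large. All other absolute scores are at most $\lambda$. So the open tribe is queried.
- Suppose no tribe is open. Variables of untouched tribes have score $A2^{-k}\beta^{n-1}\ge\tau/\beta\ge\lambda+\gamma$. So one of them is queried.

This proves the claim. Until $\mathrm{Tr}$ is determined, each answer $-1$ therefore kills a new tribe, so $s$ such answers determine it. From then on, free tribe variables have score $0$, and only variables of $y_K$ are admissible. ∎

### 3.4 Properties of MiniBatchBoost

The algorithm also makes sense for real-valued labels. We write $\mathbb E_z$ for the average over $z$ with all other variables fixed.

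**Definition (Faithful labels).** A function $f^*:\{\pm1\}^d\to[-D,D]$ is *faithful* to $F$ if:

- **(F1)** $\mathbb E\big[\,|\mathbb E_zf^*-F|\ \big|\ \ell\,\big]\le\xi$ for every subcube $\ell$ that fixes no variable of $z$ and fixes variables from at most one block $y_j$;
- **(F2)** $|\mathbb E_z[f^*z_i]|\le\lambda/2$ everywhere, for every $i$.

**Lemma 7 (Minibatches follow the ideal run).** *Let $\sigma$ be clean, and run MiniBatchBoost on a faithful $f^*$. With probability $1-o(1)$:*

1. *if $\sigma_\emptyset=-1$, then $\Pr_x[\mathrm{round}(H_K)\ne\mathrm{Tr}]=o(1)$;*
2. *if $\sigma_\emptyset=1$, then $\Pr_x[\mathrm{round}(H_j)\ne\mathrm{Tr}]=\frac12\pm o(1)$ for all $j\le N$.*

*In both cases these hypotheses do not depend on $z$.*

*Proof.* Let $J=K-1$ if $\sigma_\emptyset=-1$, and $J=N$ otherwise. Write $\Delta_j=T_j-I_j$ and $S_j=\nu\sum_{i\le j}\mathbb E_x[\Delta_i]$. We show by induction on $j\le J$ that, barring a sampling failure,
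$$T_j\text{ has leaves }\Pi_j,\qquad\|\Delta_j\|_\infty\le6\xi,\qquad|S_j|\le3\xi. \tag{7}$$

*Sampling.* Assume (7) for all rounds before $j$. The residual in round $j$ is
$$r=R_{j-1}+(f^*-F)-\nu\sum_{i<j}\Delta_i,$$
and $|r|=O(D)$ by Lemma 3. Each half of a minibatch has at least $b/4$ points, except with probability $e^{-b/8}$. By Hoeffding's inequality, each mean computed in this round is then within $\xi$ of the true conditional mean of $r$, except with probability $e^{-\Omega(b\xi^2/D^2)}=e^{-\Omega(D^2)}$. The whole run computes $O(N2^Dd)$ means, so the total failure probability is $o(1)$.

*Splits.* Consider a node reached by admissible splits. By Lemmas 5 and 6, (F1) applies to it. For each variable outside $z$,
$$|\hat c-c|\le\xi+\xi+6N\xi\le D\xi<\zeta/2.$$
The hypothesis $H_{j-1}$ does not depend on $z$, so (F2) gives $|\hat c(z_i)|\le\lambda/2+\xi$. The best score is at least $0.9\lambda$. Hence the chosen split is admissible. For $j\le J$, Lemmas 5 and 6 now show that the leaves are $\Pi_j$.

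*Leaf values.* Let $\ell$ be a cell of $\Pi_j$ and let $i<j$. Where $G_i=0$, the function $\Delta_i$ depends only on $y_i$, and $\ell$ fixes no variable of $y_i$. Hence
$$\big|\mathbb E[\Delta_i\mid\ell]-\mathbb E[\Delta_i]\big|\le2p\|\Delta_i\|_\infty\le12p\xi.$$
Adding the sampling error and the error from (F1), we get, at every point,
$$|\Delta_j+S_{j-1}|\le2\xi+12Np\xi\le3\xi.$$
Thus $\|\Delta_j\|_\infty\le6\xi$ and $|S_j|\le(1-\nu)|S_{j-1}|+3\nu\xi\le3\xi$. This proves (7).

*The case $\sigma_\emptyset=1$.* By (7), outside the event $G_{K-1}=1$, no $H_j$ depends on the tribe variables. That event has probability $p$ and is independent of them. Since $\mathbb E[\mathrm{Tr}]=\frac12+o(1)$, part 2 follows.

*The case $\sigma_\emptyset=-1$.* The arguments for sampling and splits also apply in round $K$. So all paths of $T_K$ are admissible, and its value at a leaf $\ell$ is within $D\xi$ of
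$$\mathbb E[R_{K-1}\mid\ell]=A\big(\mathbb E[\mathrm{Tr}\mid\ell]-\tfrac12\big)+\mathbb E[Y_K\mid\ell]+o(1).$$
The equality uses Lemma 3 and the fact that $\ell$ fixes variables from no block other than $y_K$.

The $D$ answers on the path of a uniform $x$ are independent and uniform, and $s\le D/4$. By Lemma 6, the leaf $\ell(x)$ determines $\mathrm{Tr}$ except with probability $e^{-D/8}$. All gates are off except with probability $Kp$. When both events hold,
$$\frac{H_K(x)-\frac12}{\nu}=A\big(\mathrm{Tr}(x)-\tfrac12\big)+\sum_{j<K}Y_j(x)+\mathbb E[Y_K\mid\ell(x)]+o(1).$$
The first term has absolute value at least $\frac38$. The next two have second moments $O(K/D)=o(1)$. Part 1 follows from Chebyshev's inequality. ∎

## 4 Proofs of Theorems 1, 2 and 3

### 4.1 Local computation and stability

*Proof of Theorem 1.* Suppose $q_{j-1}$ labels suffice to evaluate $H_{j-1}$ at a point, where $q_0=0$. To evaluate $T_j(x^\star)$, grow only the path of $x^\star$. This requires the residuals of $b(D+1)$ points, each of which costs at most $1+q_{j-1}$ labels. Hence
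$$1+q_j\le(1+b(D+1))(1+q_{j-1}).$$
To estimate the error, evaluate $f$ and $H_K$ at $O(\varepsilon^{-2})$ uniform points. ∎

The same recursion limits how quickly a change in the target can spread.

**Lemma 8 (Rare changes affect few predictions).** *Suppose $\Pr_x[f\ne f^*]\le\mu$. Run MiniBatchBoost on $f$ and on $f^*$ with the same minibatches $B_{j,\ell}$, obtaining $H_j$ and $H_j^*$. Then, over the minibatches and a uniform $x$,*
$$\Pr\big[H_j(x)\ne H_j^*(x)\text{ for some }j\le N\big]\le\mu\,(1+b(D+1))^N.$$

*Proof.* Let $Z_j$ be the set of points where $f\ne f^*$, or where $T_i\ne T_i^*$ for some $i\le j$. Condition on the first $j-1$ rounds and follow a uniform $x$ down $T_j^*$.

The nodes at any given depth partition the cube, and their minibatches are independent of that partition. So each of the $b(D+1)$ minibatch points along the path is marginally uniform. If none of them lies in $Z_{j-1}$, the two runs grow the same path and give it the same value. Writing $|Z|$ for uniform measure, a union bound gives $\mathbb E|Z_j|\le(1+b(D+1))\,\mathbb E|Z_{j-1}|$. ∎

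### 4.2 Lower bounds for monotone Boolean targets

Order the strings $z\in\{\pm1\}^{D^5}$ by their number of $1$'s, breaking ties arbitrarily. Let $U(z)\in(0,1]$ be the rank of $z$ divided by $2^{D^5}$. For a real-valued function $\Phi$ of the other variables, define
$$\mathrm{Bool}(\Phi)=\mathbb 1[\Phi+U(z)>1].$$

**Fact 9.** *If $\Phi$ is monotone, then so is $f=\mathrm{Bool}(\Phi)$. The mean $\mathbb E_zf$ is within $2^{-D^5}$ of $\Phi$ clipped to $[0,1]$. For every $i$, $|\mathbb E_z[fz_i]|=O(D^{-5/2})$.*

*Proof.* The function $U$ is monotone and is uniform on a grid of spacing $2^{-D^5}$. This gives the first two claims. For a fixed value of $\Phi$, flipping $z_i$ can change $f$ only when the number of $1$'s in the rest of $z$ takes one of two specific values. This has probability $O(D^{-5/2})$. ∎

The formal version of Theorem 2 also shows that, in the bad case, the error stays high up to round $N$. So the hardness does not depend on a precise stopping time.

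**Theorem 4 (Formal version of Theorem 2).** *There is an absolute constant $c>0$ such that the following holds for all $\varepsilon\in(0,\frac14]$ and all sufficiently large $D$. Let $\nu\in(0,1]$, $b\ge M^{27}$, $N=\lfloor c\,\varepsilon^2D/\log b\rfloor$, and $2\le K\le N$. There are families $\mathcal F_{\rm good}$ and $\mathcal F_{\rm bad}$ of monotone Boolean functions on $O(D^5)$ variables such that:*

1. *For each $f\in\mathcal F_{\rm good}$, with probability $1-o(1)$, $\ \mathrm{error}_f(H_K)\le\varepsilon$.*
2. *For each $f\in\mathcal F_{\rm bad}$, with probability $1-o(1)$, $\ \mathrm{error}_f(H_j)\ge\frac12-\varepsilon$ for every $j\le N$.*
3. *Any algorithm that distinguishes the two families with probability $\frac23$ makes at least $Q$ queries.*

*Proof.* For small $c$, assumption (1) holds. Let $f=\mathrm{Bool}(F)$, which is monotone by Facts 2 and 9. The families $\mathcal F_{\rm good}$ and $\mathcal F_{\rm bad}$ consist of these functions for clean $\sigma$ with $\sigma_\emptyset=-1$ and $\sigma_\emptyset=1$ respectively.

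A query to $f$ can be answered with one leaf label, and a random $\sigma$ is clean with probability $1-o(1)$. So part 3 follows from Lemma 1.

Call $x$ *typical* if $|Y_j(x)|\le\varepsilon/10$ for all $j\le N$. Let $f^*=f$ on typical points and $f^*=F$ elsewhere. We check that $f^*$ is faithful. It takes values in $[-D,D]$ by Fact 2. It satisfies (F2) by Fact 9, since typicality does not depend on $z$.

For (F1), suppose $\ell$ fixes variables from no block other than $y_j$. By Fact 2, $|W-\mathbb E[W]|=O(c\,\varepsilon^2)\le\varepsilon/10$ for small $c$, and
$$F=\tfrac\varepsilon2+(1-\varepsilon)\mathrm{Tr}+\sum_iY_i+(W-\mathbb E[W])+o(1).$$
So at a typical point, $F\in[0,1]$ unless $|\sum_{i\ne j}Y_i|>\varepsilon/10$. By Hoeffding's inequality, the probability of the latter event given $\ell$ is at most
$$2\exp\big(-\varepsilon^2D/(7200N)\big)\le2/b$$
for small $c$. At atypical points $f^*=F$. The left side of (F1) is therefore at most $2^{-D^5}+2D/b\le\xi$, where we used $b\le2^D$. Thus Lemma 7 applies to $f^*$.

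Hoeffding's inequality also gives $\Pr[f\ne f^*]\le2Ne^{-\varepsilon^2D/7200}$, while
$$(1+b(D+1))^N\le b^{2N}\le2^{2c\varepsilon^2D}.$$
For small $c$, the product of these two bounds is $o(1)$. By Lemma 8 and Markov's inequality, with probability $1-o(1)$ the runs on $f$ and $f^*$ agree, in all $N$ rounds, on a $1-o(1)$ fraction of inputs. So the two error bounds of Lemma 7 hold for the run on $f$ as well.

Finally, (6) and Fact 9 give $\Pr[f\ne\mathrm{Tr}]\le\varepsilon/2+o(1)$. Parts 1 and 2 follow by the triangle inequality. ∎

**Theorem 5 (Formal version of Theorem 3).** *Let $D$ be sufficiently large, $\nu\in(0,1]$, $b\ge M^{27}$, and $2\le K\le D/\lceil\log b\rceil-1$. For some $d=O(D^5)$, an algorithm must make at least $Q$ queries if it does either of the following for all monotone $f:\{\pm1\}^d\to\{0,1\}$:*

1. *given a uniform $x^\star$, output $\mathrm{round}(H_K(x^\star))$ with probability at least $0.9$;*
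2. *estimate $\mathrm{error}_f(H_K)$ to within $\pm1/(6D)$ with probability at least $\frac23$.*

*Proof.* Take $\varepsilon=\frac14$ and $N=K$. This time we avoid clipping by scaling. Let
$$f=\mathrm{Bool}\Big(\tfrac12+\tfrac1D\big(F-\tfrac12\big)\Big),\qquad f^*=\tfrac12+D\big(f-\tfrac12\big).$$
The argument of $\mathrm{Bool}$ lies in $[0,1]$ by Fact 2. By Fact 9, $f$ is monotone, $|\mathbb E_zf^*-F|\le D2^{-D^5}\le\xi$, and $|\mathbb E_z[f^*z_i]|=O(D^{-3/2})$. So $f^*$ is faithful.

In the run on $f^*$, every residual is $D$ times the corresponding residual in the run on $f$. The two runs therefore produce the same classifier $g=\mathrm{round}(H_K)$, and Lemma 7 describes it.

For task 1, guess $\sigma_\emptyset=-1$ exactly when the algorithm's output equals $\mathrm{Tr}(x^\star)$. This happens with probability at least $0.9-o(1)$ if $\sigma_\emptyset=-1$, and at most $0.6+o(1)$ if $\sigma_\emptyset=1$. The guess is correct with probability at least $0.65-o(1)$, so Lemma 1 applies.

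For task 2, work on the event of Lemma 7, where $g$ does not depend on $z$. By (6),
$$\mathrm{error}_f(H_K)=\tfrac12-\mathbb E\big[(2g-1)(f-\tfrac12)\big]=\tfrac12-\frac{\frac38\big(1-2\Pr[g\ne\mathrm{Tr}]\big)+o(1)}{D}.$$
The values for $\sigma_\emptyset=-1$ and $\sigma_\emptyset=1$ differ by $(\frac38-o(1))/D$, which exceeds $2\cdot\frac1{6D}$. So the estimate reveals $\sigma_\emptyset$ with probability $\frac23-o(1)$, and Lemma 1 applies again. ∎

**Remark 1 (Finite datasets).** In [BGLT20], minibatches are drawn without replacement from one unlabeled dataset $S^\circ$. The simulation in Theorem 1 works for any such dataset. Theorems 4 and 5 hold when $S^\circ$ consists of at least $(Dtb)^5$ independent uniform points.

To see this, generate each minibatch by inspecting random indices of $S^\circ$ until $b$ distinct indices with points in $\ell$ are found. Until some index repeats, this is the process we analyzed. That process inspects at most $2Dt^2b$ points in expectation. By Markov's inequality and the birthday bound, a repeat has probability $o(1)$. The dataset and the minibatches are independent of $\sigma$, so Lemma 1 still applies when the estimator sees them.

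## 5 Conclusion

We have determined the label complexity of estimating the learnability of minibatch gradient boosting, up to a polylogarithmic factor per round. A prediction of a single tree costs $b(D+1)$ labels, and a forest of $K$ trees costs $K$ times as much. For $K$ boosted trees the cost is about $b^K$, even on monotone targets. Three questions remain.

- Our lower bounds need $b\ge(D/\nu)^{27}$. Are much smaller minibatches, or much smaller learning rates, enough to stop the amplification while still learning well?
- We treated squared loss and trees of fixed depth. Does the same bound hold for logistic loss, and for the best-first growth used in [BGLT20]?
- Theorem 5 reaches $t^{1-\eta}$ labels for predictions and for accuracy $\Theta(1/\log t)$. For constant accuracy, Theorem 4 reaches only $t^{\Omega(1)}$. Can that exponent be brought close to $1$?
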